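# The Price of Positive Definiteness in Bayesian Inference via Convex Optimization and Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mesa, Ma and Coleman compute a map from a prior to a log-concave posterior by convex optimization over maps with positive definite Jacobian. This constraint costs nothing in infinite dimensions. We determine what it costs in a finite basis, for a Gaussian prior on $\mathbb R^d$ and posteriors of bounded condition number. The best possible basis of $K$ functions has worst-case KL error $d^{1+o(1)}K^{-4/d}$. Polynomials of degree $k$ have worst-case error $d^{1+o(1)}\min\{1,d^2/k^2\}$, so bounded error takes degree $d^{3/2+o(1)}$. Positive definiteness is the cause: over triangular polynomial maps the same objective is still convex, and its error is $O(d/\sqrt k)$. The two convex formulations are therefore exponentially far apart.

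## I. Introduction

A posterior distribution can be represented by a map that turns prior samples into posterior samples. Once the map is known, independent samples and posterior expectations are cheap.

Kim, Mesa, Ma and Coleman [1] showed that finding such a map is a convex problem when the prior and likelihood are log-concave. They obtain convexity by requiring a positive definite Jacobian, a condition that the optimal transport map satisfies. They then expand the map in $K$ basis functions and study the limit $K\to\infty$. Whether the method is tractable depends on how large $K$ must be. We answer this question for well-conditioned posteriors.

### A. Related work

Inference by transport maps goes back to El Moselhy and Marzouk [2], and a triangular version of the convex program appears in [3]. Approximation rates for transport maps are known in fixed dimension [4], [5]. They are also known in infinite dimension when the coordinates have decaying importance [4]. We assume no such decay.

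Approximation by convex polynomials is a classical subject [6]. In several variables, Maizlish and Prymak [7] treat Freud weights. Bondarenko, Prymak and Shevchuk [8] obtain the unconstrained rate $k^{-2}$ on the ball for functions with bounded Hessian. These are fixed-dimension results, whereas the loss found here lies in the dependence on $d$.

Baliga [9] shows that well-conditioned log-concave laws can be learned to constant total variation error from $d^{\Theta(\sqrt d)}$ samples. The lower bounds there use packings of random perturbations of a Gaussian. We also use a random perturbation, but our bound at constant KL error is $d^{(1/4-o(1))d}$ basis functions, and it comes from the constraint.

The combinatorial part of our proof adapts an idea of Bun and Thaler [10]: polynomial degree can be amplified by repeatedly passing from a list to its frequencies. It also uses the symmetrization method of [11]. Our regularity estimate is an integrated form of Calabi's computation, as developed by Klartag and Kolesnikov [12, Proposition 3.4]. Other borrowed tools are credited where they appear.

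### B. Optimal transport framework

Let $P=N(0,\mathrm{Id})$ be the prior on $\mathbb R^d$, and let $X\sim P$. Fix $\kappa>1$. Let $\mathcal Q_\kappa$ be the set of laws $Q$ with density $e^{-V}$, where $V$ is smooth and
$$\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}.$$
These are the posteriors whose negative log-likelihood has Hessian between $0$ and $(\kappa-1)\mathrm{Id}$.

For an injective map $S$ with Jacobian $J_S$ of positive determinant, the objective of [1] is
$$D_Q(S)=D(S_\#P\,\|\,Q)=\mathbb E\Big[V(S(X))-\log\det J_S(X)-\tfrac12|X|^2\Big]-\tfrac d2\log2\pi. \tag{1}$$

A *basis space* is a finite-dimensional space $\mathcal F\subset C^1(\mathbb R^d)\cap L^2(P)$. Let $\mathcal D_+(\mathcal F)$ be the cone of maps with components in $\mathcal F$ whose Jacobian is symmetric and positive definite everywhere. Symmetry is implicit in [1], where it makes $\log\det$ concave. Each such map is the gradient of a convex function. Problem C(K) of [1] minimizes (1) over this cone, and its worst-case error is
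$$\mathcal E(\mathcal F)=\sup_{Q\in\mathcal Q_\kappa}\ \inf_{S\in\mathcal D_+(\mathcal F)}D_Q(S).$$
The choice made in [1] is the space $\mathcal P_k$ of polynomials of total degree at most $k$.

### C. Our contribution

Translating the prior already gives error $O(d)$. Theorems 4.1 and 4.2 give the following cost of reducing this to $d^{1-\delta}$, for any fixed $\delta>0$.

| Feasible maps | Degree | Basis functions |
|---|---|---|
| Positive definite, best basis (sharp) | n/a | $d^{(\delta/4+o(1))d}$ |
| Positive definite, polynomial (sharp) | $d^{1+\delta/2+o(1)}$ | $d^{(\delta/2+o(1))d}$ |
| Triangular, polynomial (upper bound) | $O(d^{2\delta})$ | $\exp(O(d^{2\delta}\log d))$ |

Section II constructs a potential whose gradient is almost orthogonal to every feasible map. Section III turns it into a hard posterior and prepares the upper bounds. Section IV proves the rates, and Section V discusses their scope.

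## II. General decorrelation theorem

### A. Problem setup

Fix $A\ge1$. Constants $c,C$ depend only on $\kappa$ and $A$, and $d$ is large in terms of both. Put
$$m=\big\lceil e^{\sqrt{\log d\,\log\log d}}\big\rceil,\qquad \lambda=\lceil\log^2d\rceil,\qquad r=m^3.$$
Thus $m=d^{o(1)}$, while $e^{-c\lambda}$ decays faster than every power of $d$.

Norms $\|\cdot\|_q$ are taken under $P$ on $\mathbb R^d$ and under the uniform measure on $\{\pm1\}^n$. Tensors carry the Frobenius norm $|\cdot|$ unless stated otherwise. On the cube, $\hat f(I)=\mathbb E[f(z)\prod_{j\in I}z_j]$.

**Definition 2.1 (Bandwidth).** Let $\Pi$ be the orthogonal projection onto $\mathcal F$. We say that $\mathcal F$ has bandwidth $\Omega\ge1$ if
$$\mathbb E_\xi\|\Pi e^{i\xi\cdot x}\|_2^2\le16^{-d}$$
whenever $\xi$ is uniform on a centered sphere of radius at least $\Omega\sqrt d$.

**Lemma 2.2.** *A space of dimension $K$ has bandwidth $32K^{1/(d-1)}$. The space $\mathcal P_k$ has bandwidth $\sqrt{8\max\{1,k/d\}}$.*

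*Proof.* Let the sphere have radius $t$. The expectation is at most $K$ times the norm of the second-moment operator of the random function $e^{i\xi\cdot x}$. This operator has the same norm as the Gram kernel $e^{-|\xi-\xi'|^2/2}$ on the sphere. By Schur's test, that norm is at most
$$\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\int_0^\infty(2v)^{(d-3)/2}e^{-t^2v}\,dv\le(\sqrt d/t)^{d-1}.$$
This proves the first claim.

The squared norms of the Hermite components of $e^{i\xi\cdot x}$ are the Poisson probabilities with mean $t^2$. Their sum through degree $k$ is at most $2^ke^{-t^2/2}$, which proves the second claim. ∎

### B. From convex functions to the discrete cube

Let $\omega\ge m^2$ and $\sigma(t)=\operatorname{sign}\cos\omega t$. We apply $\sigma$ to vectors coordinatewise. For $u\in\mathbb R^d$, define
$$\mathsf T_uh(z)=\mathbb E\Big[h(X)\prod_{j=1}^d\big(1+z_j\sigma(X_j+u_j)\big)\Big],\qquad z\in\{\pm1\}^d.$$
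For every function $g$ on the cube,
$$\mathbb E[g\,\mathsf T_uh]=\mathbb E[g(\sigma(X+u))\,h(X)]. \tag{2}$$
Convexity lets this operator turn a second moment bound into a bound on a very high moment.

**Lemma 2.3.** *If $p\in C^1(\mathbb R^d)$ is convex and $\nabla p\in L^2(P)$, then $\|\mathsf T_u\partial_ip\|_r\le20\|\nabla p\|_2$ for all $i$ and $u$.*

*Proof.* First take a convex $h\in L^2$ in one dimension. Write $h_0=h-\mathbb Eh$, and let $\phi$ be the Gaussian density. Since $\mathbb P(X>|t|)\le\sqrt{\pi/2}\,\phi(t)$ and $h''$ is a positive measure,
$$\mathbb E|h'-h'(0+)|\le\sqrt{\pi/2}\int\phi(t)\,h''(dt)=\sqrt{\pi/2}\ \mathbb E[(X^2-1)h_0]\le\sqrt\pi\,\|h_0\|_2.$$
Also $|\mathbb Eh'|=|\mathbb E[Xh_0]|\le\|h_0\|_2$. Hence $\mathbb E|h'|\le(1+2\sqrt\pi)\|h_0\|_2\le5\|h_0\|_2$, and
$$\|\mathsf T_uh'\|_\infty\le10\|h\|_2. \tag{3}$$

The function $\sigma$ has a primitive bounded by $\pi/(2\omega)$. Integration by parts gives
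$$|\mathbb E[h_0\sigma(X+u)]|\le\frac\pi{2\omega}\,\mathbb E|h'-Xh_0|\le\frac{10}\omega\|h_0\|_2.$$
The Fourier series of $\sigma$ gives $|\mathbb E\sigma(X+u)|\le2e^{-\omega^2/2}$. Bonami's two-point inequality [13] states that $\|a+bz\|_r^2\le a^2+(r-1)b^2$. Since $100r\le\omega^2$, we obtain
$$\|\mathsf T_uh\|_r\le(1+2e^{-\omega^2/2})\|h\|_2. \tag{4}$$

In dimension $d$, assume $\mathbb Ep=0$. The operator $\mathsf T_u$ is a tensor product of one-dimensional operators with nonnegative kernels. Each factor therefore preserves convexity in the other variables. Apply (3) in coordinate $i$, and then (4) in each remaining coordinate. After each step, Minkowski's integral inequality moves the new $L^2$ norm outside the remaining $L^r$ norms. This gives $\|\mathsf T_u\partial_ip\|_r\le20\|p\|_2$, and the Gaussian Poincaré inequality finishes the proof. ∎

### C. A Boolean function via repeated counting

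Let $\sqrt d\le n\le d$. Let $R$ be the largest power of two with $4\lambda R\log_2(4R)\le n$, so that $R\ge n/\log^4d$. Read disjoint blocks of $z\in\{\pm1\}^n$ as $N=4\lambda R$ symbols $a_1,\dots,a_N\in\{1,\dots,4R\}$, ignoring leftover bits. Define
$$\Psi(z)_j=(-1)^{\#\{i:\ a_i=j\}},\qquad 1\le j\le R.$$
Let $\Psi_*f(y)=2^R\,\mathbb E[f\,1_{\{\Psi=y\}}]$, so that $\mathbb E[g\,\Psi_*f]=\mathbb E[(g\circ\Psi)f]$. Put $\eta=e^{-\lambda/2}$.

**Lemma 2.4.** *Every $f$ satisfies $\|\Psi_*f\|_r\le(1+\eta)\|f\|_r$. If $\deg f\le D\le R/m$, then the part of $\Psi_*f$ of degree greater than $D/m$ has supremum norm at most $\eta\|f\|_r$.*

*Proof.* Fix a nonempty $I\subset\{1,\dots,R\}$. Put $s=|I|$ and $\alpha=s/(4R)\le1/4$, so that $N\alpha=\lambda s$. We will use
$$\sum_{I\ne\emptyset}e^{-\lambda|I|}\le\eta. \tag{5}$$
Since $\widehat{\Psi_*1}(I)=(1-2\alpha)^N\le e^{-2\lambda s}$, we have $\Psi_*1\le1+\eta$. Jensen's inequality gives $|\Psi_*f|^r\le(\Psi_*1)^{r-1}\Psi_*|f|^r$, which proves the first claim.

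For the second claim, draw the symbols independently: uniformly from $I$ with probability $\beta$, and uniformly from $\{1,\dots,4R\}\setminus I$ otherwise. Let $F(\beta)$ be the resulting mean of $f$. Each monomial of $f$ involves at most $D$ symbols, so $F$ is a polynomial of degree at most $D$. Reversing the sign of the mass on $I$ gives
$$\widehat{\Psi_*f}(I)=(1-2\alpha)^N\,F\Big(\frac{-\alpha}{1-2\alpha}\Big). \tag{6}$$

Let $0\le\beta\le\beta_0:=\min\{1,m^2\alpha\}$. Let $w$ be the density of one symbol relative to the uniform law. Then $w\le m^2$ on $I$ and $w\le(1-\alpha)^{-1}$ elsewhere, so
$$\mathbb Ew^{r/(r-1)}\le1+m^2\alpha\big(m^{2/(r-1)}-1\big)+\big((1-\alpha)^{-1/(r-1)}-1\big)\le1+\alpha/2.$$
Hölder's inequality gives $|F|\le e^{\lambda s/2}\|f\|_r$ on $[0,\beta_0]$.

By Chebyshev's extremal inequality, this bound grows by at most $\exp(2D\sqrt{t/\beta_0})$ at a point $-t<0$. In (6) we have $t\le2\alpha$. If $s>D/m$, then $D^2\le(ms)(R/m)=sR$, and hence
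$$2D\sqrt{t/\beta_0}\le3D\max\{1/m,\sqrt\alpha\}\le3s.$$
Therefore
$$|\widehat{\Psi_*f}(I)|\le e^{-2\lambda s+\lambda s/2+3s}\|f\|_r\le e^{-\lambda s}\|f\|_r.$$
Summing with (5) proves the claim. ∎

The total influence of $g:\{\pm1\}^d\to\{\pm1\}$ is the sum over $i$ of the probability that flipping bit $i$ changes $g$.

**Lemma 2.5.** *There is $g:\{\pm1\}^d\to\{\pm1\}$ of total influence at most $m^5$ such that*
$$|\mathbb E[fg]|\le e^{-\lambda/3}\|f\|_r\qquad\text{whenever }\deg f\le d/m^2.$$

*Proof.* Compose $L=\lceil\log d/\log m\rceil$ maps of the above kind, starting from $n_0=d$ bits. The $j$th map outputs $n_j\ge d/\log^{4j}d\ge d/m^j$ bits. Our choice of $m$ gives $(2\log^4d)^L\le m^5$. In particular, every $n_j$ exceeds $\sqrt d$.

Flipping one input bit changes at most $2^L$ final output bits. Some final output bit therefore has total influence at most $2^Ld/n_L\le m^5$. Let $g$ be that bit.

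Push $f$ through the $L$ maps, and after the $j$th discard the part of degree greater than $d/m^{j+2}$. Lemma 2.4 applies at each step because $d/m^{j+1}\le n_j/m$. What remains at the end is a constant, which is orthogonal to every coordinate of the final cube. The discarded parts contribute at most $L\eta(1+2\eta)^L\|f\|_r\le e^{-\lambda/3}\|f\|_r$. ∎

### D. A potential with small Hessian

Let $\vartheta=\min\{1/2,(\kappa-1)/(\kappa+1)\}$.

**Theorem 2.6.** *Let $\mathcal F$ have bandwidth $\Omega\le d^{2A}$. There is a smooth, compactly supported $W$ such that $\|\nabla^2W\|_{\rm op}\le\vartheta$ everywhere, $\|\nabla W\|_2^2\ge d/(m^{25}\Omega^2)$, and*
$$|\mathbb E[\nabla W\cdot S]|\le e^{-\lambda/20}\|S\|_2\qquad\text{for all }S\in\mathcal D_+(\mathcal F). \tag{7}$$

*Proof.* Put $\omega=m^2\Omega$ and $\tau=1/(m^5\omega)$, and take $g$ from Lemma 2.5. Let $O$ be a uniform orthogonal matrix. Independently, let $u$ be uniform on $[0,2\pi/\omega]^d$.

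*Step 1: decorrelation.* Let $\Theta(O,u)$ be the supremum of
$$\big|\mathbb E_X[g(\sigma(OX+u))\,(OS(X))_i]\big|$$
over all $i$ and all $S\in\mathcal D_+(\mathcal F)$ with $\|S\|_2\le1$. Write $\sigma_I(x)=\prod_{j\in I}\sigma((Ox+u)_j)$, and set
$$\Delta(O,u)=\sum_{|I|>d/m^2}\|\Pi\sigma_I\|_2.$$
Every frequency of every $\sigma_I$ in this sum has length at least $\omega\sqrt d/m\ge\Omega\sqrt d$. Parseval's identity in $u$ and Definition 2.1 give $\mathbb E_{O,u}\|\Pi\sigma_I\|_2^2\le16^{-d}$. Hence $\mathbb E\Delta\le2^{-d}$.

Fix $O,u,S,i$. The map $x\mapsto OS(O^{\mathsf T}x)$ is the gradient of a convex function $p$. By (2), the quantity to be bounded is $|\mathbb E[fg]|$ with $f=\mathsf T_u\partial_ip$. Lemma 2.3 gives $\|f\|_r\le20$. Since $(OS)_i\in\mathcal F$, we also have $|\hat f(I)|\le\|\Pi\sigma_I\|_2$. Splitting $f$ at degree $d/m^2$ and using Lemma 2.5 gives $\Theta\le e^{-\lambda/3}(20+\Delta)+\Delta$. Thus
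$$\mathbb E\Theta\le e^{-\lambda/4}. \tag{8}$$

*Step 2: smoothing.* Let $G(x)=\mathbb E\,g(\sigma(x+\tau Z))$, where $Z\sim P$. Then $|\partial_v^jG|\le C\tau^{-j}$ for unit vectors $v$ and $j\le3$.

The bits of $\sigma(u)$ are uniform. Adding $\tau Z$ to $u$ flips each with probability at most $\omega\tau/\pi$, independently of the other flips and of the bits themselves. The influence bound gives
$$\mathbb E_u[G(u)g(\sigma(u))]\ge1-2/\pi>1/3.$$
Lemma 2.5 with $f=1$ gives $|\mathbb E_uG|\le e^{-\lambda/3}$. Nonzero frequencies of $G$ have length at least $\omega$, so
$$\mathbb E_u|\nabla G(u)|^2\ge\omega^2/10. \tag{9}$$
For fixed $x$, unit $v$ and $j\le2$, Parseval's identity also gives
$$\mathbb E_{O,u}\big(\partial_v^j[G(Ox+u)]\big)^2\le3d^{-j}\sup_\xi|\xi|^{2j}e^{-\tau^2|\xi|^2}\le3(\tau^2d)^{-j}. \tag{10}$$

*Step 3: summing rotated copies.* Take independent copies $(O_l,u_l)$ and independent uniform signs $\epsilon_l$. Put
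$$Y(x)=d^{-2}\sum_{l=1}^{d^4}\epsilon_l\,G(O_lx+u_l).$$
By (10) and Bernstein's inequality, for fixed $x,v$ and $j\le2$,
$$|\partial_v^jY(x)|\le C\sqrt t\,(\tau\sqrt d)^{-j}+Ct\,\tau^{-j}d^{-2}$$
except with probability $2e^{-t}$. All derivatives of $Y$ through order three are bounded by $d^C$. We may therefore use a net of $e^{Cd\log d}$ pairs $(x,v)$, with $t$ a large multiple of $d\log d$. Except with probability $e^{-d}$, this gives
$$|\partial_v^jY(x)|\le C\sqrt{d\log d}\,(\tau\sqrt d)^{-j}\qquad(|x|\le2d,\ |v|=1,\ j\le2). \tag{11}$$

Next, $\partial_iG(x)=\tau^{-1}\mathbb E[Z_i\,g(\sigma(x+\tau Z))]$. By (8), the supremum of $|\mathbb E_X[\nabla Y\cdot S]|/\|S\|_2$ over $\mathcal D_+(\mathcal F)$ has mean at most $d^3\tau^{-1}e^{-\lambda/4}$. By Markov's inequality, it is at most $e^{-\lambda/10}$ except with probability $e^{-\lambda/10}$.

Finally, $\mathbb E_X[|\nabla Y|^21_{\{|X|\le d\}}]$ is at most $d^C$, and by (9) its mean is at least $\omega^2/11$. It therefore exceeds $\omega^2/20$ with probability at least $d^{-C}$. Some $Y$ has all three properties, and we fix it.

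*Step 4: cutting off.* Choose a smooth radial $\chi$ that equals $1$ for $|x|\le d$ and $0$ for $|x|\ge2d$, with $|\partial_v^j\chi|\le Cd^{-j}$ for $j\le2$. Put
$$W=c\,\tau^2\sqrt{d/\log d}\ \chi Y.$$
For small $c$, (11) gives the Hessian bound. Moreover,
$$\|\nabla W\|_2^2\ge\frac{c^2\tau^4\omega^2d}{20\log d}\ge\frac d{m^{25}\Omega^2}.$$
The Gaussian tail bound gives $\|\nabla((1-\chi)Y)\|_2\le e^{-d}$, and (7) follows. ∎

## III. Positive Definite Maps and Bayesian Inference

### A. A hard posterior

The potential $W$ yields a posterior for which no feasible map noticeably improves on rescaling the prior.

**Theorem 3.1.** *Let $\mathcal F$ contain the linear functions and have bandwidth $\Omega\le d^{2A}$. There are $Q\in\mathcal Q_\kappa$ and a multiple $S_0$ of the identity such that every $S\in\mathcal D_+(\mathcal F)$ satisfies*
$$D_Q(S)\ge D_Q(S_0)-e^{-\lambda/30}\ge\frac d{9m^{50}\Omega^4}.$$

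*Proof.* Let $Q$ have potential $V=|x|^2/2+W+\text{const}$. Its dilation by $\sqrt{1-\vartheta}$ lies in $\mathcal Q_\kappa$. Since $\mathcal D_+(\mathcal F)$ is a cone, it suffices to prove the inequalities for this $Q$ with $S_0=\mathrm{id}$.

Gaussian integration by parts gives $\mathbb E\operatorname{tr}J_S=\mathbb E[X\cdot S]$. Here a cutoff and monotone convergence apply because $J_S\succ0$. Using $\nabla^2V\succeq\mathrm{Id}/2$ and $\log\det J\le\operatorname{tr}J-d$, we get
$$D_Q(S)-D_Q(\mathrm{id})\ge\mathbb E[\nabla W\cdot(S-X)]+\tfrac14\|S-X\|_2^2.$$
Apply (7) to $S$ and to the identity. With $y=\|S-X\|_2$, the right side is at least
$$y^2/4-e^{-\lambda/20}(y+2\sqrt d)\ge-e^{-\lambda/30}.$$

It remains to bound $D_Q(\mathrm{id})$. Let $\gamma=\|\nabla W\|_2^2$ and $0\le t\le1$. We use $\mathbb E[X\cdot\nabla W]=\mathbb E\operatorname{tr}\nabla^2W$, together with $-v-\log(1-v)\le v^2$ for $|v|\le1/2$. These give
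$$0\le D_Q(\mathrm{id}-t\nabla W)\le D_Q(\mathrm{id})-t\gamma+t^2(\gamma+d).$$
Taking $t=\gamma/(2\gamma+2d)$ yields
$$D_Q(\mathrm{id})\ge\frac{\gamma^2}{4(\gamma+d)}\ge\frac d{8m^{50}\Omega^4}.$$
This is at least $d^{-C}$, so it absorbs the term $e^{-\lambda/30}$. ∎

### B. Regularity of the optimal map

Let $Q\in\mathcal Q_\kappa$, and let $T=\nabla\varphi$ be the optimal transport map from $P$ to $Q$. It is a smooth diffeomorphism [14]. Caffarelli's contraction theorem [15], applied to $T$ and its inverse, gives
$$\kappa^{-1/2}\,\mathrm{Id}\preceq H:=\nabla^2\varphi\preceq\mathrm{Id}. \tag{12}$$

Let $S$ have symmetric positive definite Jacobian, with $S,J_S\in L^2(P)$. Subtract $D_Q(T)=0$ from (1), and integrate each component of $(S-T)\circ T^{-1}$ by parts under $Q$. This gives the standard identity (compare [16])
$$D_Q(S)=\mathbb E\big[V(S)-V(T)-\nabla V(T)\cdot(S-T)\big]+\mathbb E\big[\operatorname{tr}(J_T^{-1}J_S)-d-\log\det(J_T^{-1}J_S)\big]. \tag{13}$$
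If also $J_S\succeq\frac13\kappa^{-1/2}\mathrm{Id}$ and $\mathbb ES=\mathbb ET$, then Taylor's theorem and the Poincaré inequality give
$$D_Q(S)\le C\|J_S-H\|_2^2. \tag{14}$$
In particular, the translation $x\mapsto x+\mathbb ET$ has error at most $Cd$.

**Lemma 3.2.** $\|\nabla^3\varphi\|_2^2+\|\nabla^4\varphi\|_2^2\le Cd$.

*Proof.* In this proof, indices are raised and inner products are taken with $(h^{ij})=H^{-1}$. By (12), this changes norms only by constant factors. Repeated indices are summed. Put
$$M_{ij}=\varphi_{iab}\varphi_j^{ab},\qquad U=H\,\nabla^2V(T)\,H,\qquad B=U-\mathrm{Id},\qquad F=\nabla^4\varphi.$$
Let $E_{ijkl}=\varphi_{ij}^a\varphi_{kla}$, let $\Sigma$ be its symmetrization, and let $\beta=E_{ijkl}E^{ikjl}$. Then
$$|E|=|M|,\qquad|\beta|\le|M|^2,\qquad3|\Sigma|^2=|M|^2+2\beta,\qquad|B|^2\le Cd.$$

Define $\operatorname{Div}v=h^{pq}\partial_pv_q-(\partial_qV)(T)v_q$ and $\mathcal L=\operatorname{Div}\nabla$. The change of variables $y=T(x)$ shows that $\mathbb E\operatorname{Div}v=0$ for compactly supported $v$.

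Differentiate the equation $\log\det H=V(T)-|x|^2/2+\text{const}$ twice to obtain $\mathcal L\varphi_{ab}=(M+B)_{ab}$. One more differentiation gives
$$\varphi^{abc}\mathcal L\varphi_{abc}=\varphi^{abc}\partial_c(M+B)_{ab}+\langle F,\Sigma\rangle+\langle U,M\rangle.$$
Since $\partial_ch^{ij}=-\varphi_c^{ij}$, we have the following identities, in which $Z$ is any symmetric matrix field:
$$\begin{aligned}
\operatorname{Div}(\varphi^{abc}\varphi_{abcq})&=|F|^2-2\langle F,\Sigma\rangle+\langle U,M\rangle+\varphi^{abc}\partial_c(M+B)_{ab},\\
\operatorname{Div}(\varphi_q^{ab}Z_{ab})&=\langle Z,B-M\rangle+\varphi^{abc}\partial_cZ_{ab},\\
\varphi^{abc}\partial_cM_{ab}&=2\langle F,\Sigma\rangle-2\beta.
\end{aligned}$$
For $v_q=\varphi^{abc}\varphi_{abcq}-\varphi_q^{ab}(B+\frac32M)_{ab}$, the derivatives of $B$ cancel, leaving
$$\operatorname{Div}v=|F-\tfrac32\Sigma|^2+\tfrac34|M|^2-\tfrac12\beta+\tfrac12\langle U+\mathrm{Id},M\rangle-|B|^2.$$
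Since $U,M\succeq0$, this is at least $w-|B|^2$, where $w=|F-\frac32\Sigma|^2+\frac14|M|^2$.

We have $|\nabla^3\varphi|^2=h^{ij}M_{ij}\le\sqrt d\,|M|$. Hence $|v|\le C_d(1+w)^{3/4}$, with $C_d$ depending on $d$ and $\kappa$. For a compactly supported cutoff $0\le\zeta\le1$, the identity $\mathbb E\operatorname{Div}(\zeta^4v)=0$ gives
$$\mathbb E[\zeta^4w]\le Cd+C_d\|\nabla\zeta\|_\infty\big(1+\mathbb E[\zeta^4w]\big)^{3/4}.$$
Let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. Then $\mathbb Ew\le Cd$. Both bounds follow, because $|\Sigma|\le|M|$ and $|\nabla^3\varphi|^2\le\sqrt d\,|M|$. ∎

Let $N_\rho f(x)=\mathbb Ef(\rho x+\sqrt\nu Z)$, where $\nu=1-\rho^2$ and $Z\sim P$. This operator multiplies the Hermite component $f^{(j)}$ by $\rho^j$. Lemma 3.2 says that $\sum_jj^2\|H^{(j)}\|_2^2\le Cd$. Since $\nabla^2N_\rho\varphi=\rho^2N_\rho H$, it follows that
$$\|\nabla^2N_\rho\varphi-H\|_2^2\le Cd\,\nu^2. \tag{15}$$

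**Remark 1.** Lemma 3.2 also shows that the degree-$k$ Hermite truncation of $T$ has squared Jacobian error $O(d/k^2)$. That map need not be feasible. Theorem 4.1 shows that a feasible map needs $d^{1+o(1)}$ times the degree to bring its KL error to the same level, once $k$ is a positive power of $d$.

### C. Approximation with a convex barrier

Subtract an affine function from $\varphi$, so that $0\le\varphi(y)\le|y|^2$. Write
$$\Lambda_{n,R}(x)=\prod_{i:\,|x_i|>R}(2|x_i|/R)^n.$$

**Lemma 3.3.** *There is $C_0=C_0(A)$ with the following property. Suppose that $C_0\log d\le n\le d^A$, $1\le R\le n$, and $\nu=4C_0R^2n^{-2}\log d\le1/2$. Then some polynomial $p_0$ of degree at most $n$ in each variable satisfies:*

1. *All partial derivatives of $p_0-N_\rho\varphi$ of order at most two are bounded by $d^{-2A-2}$ on $[-R,R]^d$.*
2. *$|\nabla^2p_0|\le d^C\Lambda_{n,R}$ everywhere.*

*Proof.* Let $\mathsf k(x,\cdot)$ be the density of $N(\rho x,\nu)$. Regard it as an entire function of $x$ with values in $L^1((1+y^2)dy)$. Put $\theta=C_0\log d/n$.

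On the Bernstein ellipse of $[-R,R]$ with parameter $e^\theta$, we have $|\operatorname{Re}x|\le2R$ and $|\operatorname{Im}x|\le2R\theta$. The norm of $\mathsf k$ there is at most $6R^2e^{n\theta/2}$. Its $j$th Chebyshev coefficient therefore has norm at most $12R^2e^{n\theta/2-j\theta}$. The first two derivatives of the $j$th Chebyshev polynomial are bounded by $j^4$. Hence the degree-$n$ truncation $\mathsf k_n$ is within $Cn^7d^{-C_0/2}$ of $\mathsf k$ in $C^2([-R,R])$.

For large $C_0$, the first two derivatives of both kernels, and the kernels themselves, have norm at most $Cn^2$ on this interval. In addition, $\|\mathsf k_n(x,\cdot)\|_{L^1(dy)}\le1+1/d$ there. Put
$$p_0(x)=\int\varphi(y)\prod_i\mathsf k_n(x_i,y_i)\,dy.$$
Since $|\varphi(y)|\le\sum_iy_i^2$, each derivative of order at most two is bounded by a sum of $d$ products of one-dimensional integrals. All but at most three factors in each product are $L^1(dy)$ norms of undifferentiated kernels.

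Replacing the kernels one at a time thus gives error at most $d^{C-C_0/2}$, with $C$ independent of $C_0$. This proves the first claim. Outside $[-R,R]$, Chebyshev's inequality increases the bound on each factor by at most $(2|x_i|/R)^n$. This proves the second. ∎

**Lemma 3.4.** *For each integer $t\ge4\log d$, put $R_t=10\sqrt t$. There is a convex polynomial $b_t$ of degree $2td$ such that $\|\nabla^2b_t\|_2\le2^{-t}$ and*
$$\nabla^2b_t\succeq\frac{2^t}{200d}\,\Lambda_{t,R_t}\,\mathrm{Id}\qquad\text{outside }[-R_t,R_t]^d.$$

*Proof.* For nonempty $I\subset\{1,\dots,d\}$ with $s=|I|$, put
$$q_I(x)=R_t^{-2}\big(4|x_I|^2/s+|x|^2/d\big),\qquad b_t=\sum_{I\ne\emptyset}q_I^{\,t|I|}.$$
For integer $q$, the $L^q$ norm of a $\chi^2_s$ variable is at most $s+2q$. Hence $\|q_I\|_{2ts}\le1/4$ and $\|b_t\|_2\le2d\,4^{-t}$. The Hermite expansion gives $\|\nabla^2b_t\|_2\le2td\|b_t\|_2\le2^{-t}$.

At a point outside the cube, take $I=\{i:|x_i|>R_t\}$. Then $q_I\ge4$, and $q_I^{ts/2}\ge\Lambda_{t,R_t}$ by the arithmetic–geometric mean inequality. The claim follows from $\nabla^2b_t\succeq ts\,q_I^{ts-1}\nabla^2q_I$ and $\nabla^2q_I\succeq2\,\mathrm{Id}/(dR_t^2)$. ∎

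## IV. Results

### A. Sharp rates for positive definite maps

**Theorem 4.1.** *Fix $\kappa>1$ and $A\ge1$. For all large $d$, with $m=d^{o(1)}$ as in Section II, the following hold.*

*(a) For $d+1\le K\le d^{Ad}$,*
$$m^{-51}\,d\,K^{-4/d}\ \le\ \inf_{\dim\mathcal F\le K}\mathcal E(\mathcal F)\ \le\ C(\log d)^4\,d\,K^{-4/d}.$$

*(b) For $1\le k\le d^A$,*
$$m^{-51}\,d\min\{1,d^2/k^2\}\ \le\ \mathcal E(\mathcal P_k)\ \le\ C(\log d)^2\,d\min\{1,d^2/k^2\}.$$

*Proof.* The lower bounds follow from Lemma 2.2 and Theorem 3.1. In (a), first adjoin the linear functions to $\mathcal F$. The resulting bandwidth is at most $32(K+d)^{1/(d-1)}\le CK^{1/d}$.

For the upper bounds, take $C_1$ large and choose the parameters of Lemmas 3.3 and 3.4 as follows.

- In (a), take $n=\lfloor K^{1/d}/2\rfloor$, $t=\lceil C_1\log d\rceil$ and $R=R_t+1$. Put $p_1=\chi p_0$, where $\chi$ is a fixed smooth product cutoff, equal to $1$ on $[-R_t,R_t]^d$ and supported in $[-R,R]^d$.
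- In (b), take $n=t=\lfloor k/(2d)\rfloor$, $R=R_t$ and $p_1=p_0$.

If $n$ is below a large constant times $\log d$, a translation already gives the stated bound. Otherwise both lemmas apply. In either case, $p_1=p_0$ on $[-R_t,R_t]^d$, and $|\nabla^2p_1|\le d^C\Lambda_{t,R_t}$ everywhere, with $C$ independent of $C_1$.

Let $S$ be $\nabla(p_1+b_t)$ plus the constant that makes $\mathbb ES=\mathbb ET$. On $[-R_t,R_t]^d$, (12) and Lemma 3.3 give $J_S\succeq\frac13\kappa^{-1/2}\mathrm{Id}$. Outside this cube, Lemma 3.4 gives $\nabla^2b_t\succeq(|\nabla^2p_1|+1)\mathrm{Id}$, so $J_S\succeq\mathrm{Id}$. In both regions,
$$|J_S-\nabla^2N_\rho\varphi|\le d^{-2A-1}+2|\nabla^2b_t|.$$
The right side has $L^2$ norm at most $n^{-2}\le\nu$. By (14) and (15), $D_Q(S)\le Cd\,\nu^2$.

In (a), $\nu\le C(\log d)^2K^{-2/d}$. The components of $S$ lie in the span of $1$, the functions $\partial_ib_t$, and the functions $\partial_i(\chi x^\alpha)$ for $\alpha\in\{0,\dots,n\}^d$. This space does not depend on $Q$, and its dimension is at most $(2n)^d\le K$.

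In (b), $\nu\le Cd\log d/k$ and $\deg S\le k$. ∎

### B. Triangular maps

Call $S$ *triangular* if $S_i$ depends only on $x_1,\dots,x_i$ and $\partial_iS_i>0$ everywhere. Then $\log\det J_S=\sum_i\log\partial_iS_i$. Minimizing (1) over triangular polynomial maps of a given degree is thus a convex problem.

**Theorem 4.2.** *For all $d,k\ge1$ and $Q\in\mathcal Q_\kappa$, some triangular polynomial map $S$ of degree at most $k$ satisfies $D_Q(S)\le Cd/\sqrt k$, where $C$ depends only on $\kappa$.*

*Proof.* A translation handles bounded $k$. Otherwise put $n=\lfloor(k-1)/2\rfloor$ and $\rho=1-n^{-1/2}$.

Now let $T$ be the triangular (Knothe–Rosenblatt) map from $P$ to $Q$, and put $t_i=\partial_iT_i$. Every marginal of $Q$ has a potential with Hessian between $\mathrm{Id}$ and $\kappa\,\mathrm{Id}$. The lower bound is Prékopa's theorem, and the upper bound follows by differentiation. The one-dimensional case of (12) therefore gives $\kappa^{-1/2}\le t_i\le1$. Identity (13) holds for this $T$ and triangular $S$, by the same proof, whenever all $S_i$ and $\partial_iS_i$ lie in $L^2(P)$.

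*Step 1: stability under noise.* We adapt the shift argument of [16]. Apply (13) to $x\mapsto T(\rho x+\sqrt\nu z)$, and average over $z\sim P$. The left side becomes
$$\mathbb E_z\,D\big(N(\sqrt\nu z,\rho^2\mathrm{Id})\,\|\,P\big)=d\log(1/\rho).$$
With $X'=\rho X+\sqrt\nu Z$, the right side is at least
$$\tfrac12\mathbb E|T(X')-T(X)|^2+c\sum_i\mathbb E\big(\rho t_i(X')-t_i(X)\big)^2.$$
Put $c_0=\kappa^{-1/2}/2$ and $a_i=\sqrt{t_i-c_0}\in[0,1]$, which is a Lipschitz function of $t_i$. Jensen's inequality gives
$$\|T-N_\rho T\|_2^2+\sum_i\|a_i-N_\rho a_i\|_2^2\le Cd/\sqrt n. \tag{16}$$

*Step 2: approximation in $L^4$.* Complex hypercontractivity [17] states that $N_z$ is a contraction on $L^4(P)$ when $|\arg\frac{1-z}{1+z}|\le\pi/3$. As in [18], we use a conformal map of this region. Define $z(w)$ on the unit disc by
$$\frac{1-z}{1+z}=\Big(\frac{1-w}{1+w}\Big)^{2/3}.$$
By Cauchy's formula, the Taylor coefficients of $w\mapsto N_{z(w)}a_i$ have $L^4$ norm at most one. Since $z(0)=0$, the $j$th coefficient is a polynomial in $x_1,\dots,x_i$ of degree at most $j$.

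We have $\rho=z(w_0)$ with $0<w_0\le1-n^{-3/4}/3$. Truncating the series at $w_0$ after order $n$ gives a polynomial $f_i$ of degree at most $n$ with
$$\|f_i-N_\rho a_i\|_4\le\frac{w_0^{n+1}}{1-w_0}\le\frac Cn.$$
Consequently $\|f_i^2-a_i^2\|_2\le C/n+2\|a_i-N_\rho a_i\|_2$.

*Step 3: the map.* Following the parametrization of [19], we integrate a square. Define $S_i$ by
$$\partial_iS_i=c_0+f_i^2,\qquad\mathbb E_iS_i=\Pi_n\mathbb E_iT_i,$$
where $\mathbb E_i$ integrates out $x_i$ and $\Pi_n$ projects onto $\mathcal P_n$. Then $S$ is triangular and has degree at most $2n+1\le k$. The one-dimensional Poincaré inequality gives
$$\|S-T\|_2^2\le\sum_i\|f_i^2-a_i^2\|_2^2+\|T-\Pi_nT\|_2^2.$$
Since $\rho^n\le1/e$, we have $\|T-\Pi_nT\|_2\le2\|T-N_\rho T\|_2$. Finally, (13) and (16) give
$$D_Q(S)\le C\|S-T\|_2^2+C\sum_i\|f_i^2-a_i^2\|_2^2\le Cd/\sqrt n.\qquad∎$$

## V. Discussion

Theorem 4.1 determines, up to $d^{o(1)}$, the best uniform rate that can replace the consistency statement of [1] on $\mathcal Q_\kappa$. Even with $d^{o(d)}$ basis functions, the worst-case error is $d^{1-o(1)}$, however close the fixed condition number is to one. The bound applies to every feasible map, so more prior samples or a better solver cannot reduce it. The triangular program, in contrast, reaches error $\varepsilon d$ with $d^{O(\varepsilon^{-2})}$ basis functions.

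The lower bounds concern maps that stay in the chosen span and are positive definite everywhere. They do not cover maps constrained only at sample points, projections that leave the span, or nonlinear parametrizations. Part (a) assumes that the basis is fixed before the likelihood is seen. Part (b) covers every selection of polynomials of degree at most $k$, including selections that depend on the likelihood.

The results are asymptotic, and the factor $m^{-51}$ makes the lower bounds uninformative at moderate $d$. We do not know how far this factor can be reduced, or what the optimal exponent of $k$ is in Theorem 4.2.
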